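# Hidden convexity in one-shot Gaussian estimation against a reactive jammer

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a jammer senses a channel before blocking it, a collision tells the receiver something about the sensor's measurement. This signaling makes the game between the system designer and the jammer nonconvex, and earlier work computes only stationary points. We obtain global solutions for Gaussian sources, without shared randomness. For a point-to-point link with arbitrary covariance, we construct a minimax policy from one monotone equation and one scalar minimization. The sensor is silent on a ball centered on a principal axis, or on a half-space. For isotropic sources, including all scalar ones, the minimax problem is a convex program in two variables, and every nondegenerate asymmetric first-order Nash equilibrium is globally optimal. For every finite collision network with independent Gaussian sources and a jammer that sees at most who transmits, a saddle point with deterministic sensor policies exists at each prescribed vector of transmission rates. If the rate is free and unknown to the jammer, the point-to-point game has no saddle point when communication is sufficiently expensive.

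## I. Introduction

Low-power sensors save energy by transmitting only informative measurements. This helps an attacker who listens to the channel, because every packet it detects is worth blocking. The designer can respond with an asymmetric transmission rule, so that a blocked packet still reveals on which side of the mean the measurement lies. The attacker can then block an idle channel to corrupt that signal.

Zhang and Vasconcelos [1], [2] formulated this interaction as a zero-sum game between a jammer and a *coordinator*, who designs the sensors and the estimator. They solved the point-to-point game against a jammer that cannot sense the channel, and studied an infinite-network limit against the same jammer. For a *reactive* jammer they posed a nonconvex minimax problem and proposed an algorithm for finding first-order Nash equilibria. They left open whether saddle points exist, and their analysis does not say whether the computed policies are optimal.

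Saddle points for Gaussian sources under jamming go back to Başar [3]. Gupta et al. [4] studied a reactive jammer with a fixed receiver. When silence is the only alternative to delivery, symmetric thresholds are optimal for scalar Gaussian sources; see Lipsa and Martins [5]. Vasconcelos and Martins [6] and Ward and Martins [7] showed that asymmetry can help when a lost packet is distinguishable from silence. We borrow from [6] the idea of comparing policies that have the same silence probability and conditional mean. For scalar sources, that argument shows that the silence set is an interval, but it does not determine which interval.

Two results from quantization are also related. Locally optimal scalar quantizers of log-concave sources are unique [8], and the optimal two-point quantizer of a Gaussian vector lies on a principal axis [9]. Our two cells carry different weights, one cell is in general nonconvex, and an adversary chooses the weights.

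We describe a policy by its transmission rate $p$ and by the variance $t$ explained by the decision to transmit. The contributions are as follows.

1. For every Gaussian vector, the least distortion incurred during silence is strictly convex in $t$ (Theorem 1). This yields an explicit saddle point at every rate and a global solution of the minimax problem of [1] (Theorems 2 and 3). With a free rate that the jammer does not know, saddle points fail to exist for large communication costs (Proposition 1).
2. For isotropic Gaussian vectors, the same distortion is jointly convex in $(p,t)$ (Theorem 4). It follows that the optimal rate is unique and that nondegenerate asymmetric first-order equilibria are globally optimal. We also find the exact costs at which symmetry breaks (Theorem 5).
3. Every finite network of independent, possibly different, Gaussian sources has a saddle point at each prescribed rate vector. Consequently, a jammer that knows only the rates is as strong as one that knows the whole design (Theorem 6).

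## II. System Model

There are $n$ sensors with independent measurements $X_i\sim\mathcal N(0,\Sigma_i)$, where $\Sigma_i\succ0$. The dimensions may differ. Nonzero means are removed by translation.

### A. Transmitters

Sensor $i$ uses a measurable policy $\gamma_i$ with $\mathbf P(U_i=1\mid X_i)=\gamma_i(X_i)$, and sends $(i,X_i)$ when $U_i=1$. Any randomization is private and independent across sensors. The *rate* of $\gamma_i$ is $p_i=\mathbf P(U_i=1)$, and $q_i=1-p_i$.

### B. Jamming

Given the measurements and $U=(U_1,\dots,U_n)$, the jammer blocks the channel ($J=1$) with probability $\varphi(U)$. The policy $\varphi$ belongs to a nonempty compact convex set $\mathcal A\subseteq[0,1]^{\{0,1\}^n}$. Constant functions model a proactive jammer. Functions of $\sum_iU_i$ model a jammer that counts transmitters. Average energy constraints are also allowed.

### C. Channel output and receiver

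The output $Y$ is the collision symbol $\mathfrak C$ if $J=1$ or if $\sum_iU_i$ exceeds the capacity $\kappa$. Otherwise $Y$ is the set of transmitted packets. The receiver forms $\hat X_i=\eta_i(Y)$. Given costs $c,d>0$, the coordinator minimizes and the jammer maximizes
$$\mathcal J(\gamma,\eta,\varphi)=\frac1n\sum_{i=1}^n\Big(\mathbf E\|X_i-\hat X_i\|^2+cp_i\Big)-d\,\mathbf P(J=1).$$
The *minimax problem* is
$$\min_{\gamma,\eta}\ \max_{\varphi\in\mathcal A}\ \mathcal J(\gamma,\eta,\varphi).\tag{1}$$

**Definition 1 (Saddle points).** A triple $(\gamma^\star,\eta^\star,\varphi^\star)$ is a *saddle point* if
$$\mathcal J(\gamma^\star,\eta^\star,\varphi)\le\mathcal J(\gamma^\star,\eta^\star,\varphi^\star)\le\mathcal J(\gamma,\eta,\varphi^\star)$$
for all $\gamma,\eta,\varphi$. In the *game at rate $p$*, only policies with rate vector $p$ are admissible. In the *rate-aware game*, all policies are admissible, and the jammer's policy is a map from the rate vector in use to $\mathcal A$.

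The rate-aware game is natural because a jammer that senses traffic can measure its rate.

## III. Point-to-Point Channels

Let $n=\kappa=1$ and $X\in\mathbb R^m$. The jammer chooses $(\alpha,\beta)=(\varphi(0),\varphi(1))\in[0,1]^2$. Without loss of optimality, the receiver outputs $X$ on delivery, $\hat x_0$ on silence and $\hat x_1$ on a collision.

For fixed $\hat x=(\hat x_0,\hat x_1)$, the cost is affine and weak-* continuous in $\gamma$, and affine in $\varphi$. By the minimax theorem [10], optimization over these two variables can be done in either order. Hence (1) is the minimax problem of [1].

### A. Structure of optimal transmission policies

Let $T=\operatorname{trace}\Sigma$. Let $\sigma^2$ be the largest eigenvalue of $\Sigma$, with unit eigenvector $\mathbf e$. We write $\mathbf E[Z;A]$ for $\mathbf E[Z\mathbf 1(A)]$. For a policy of rate $p\in(0,1)$, define
$$M_\gamma=\mathbf E[X;U=0],\qquad s_\gamma=\mathbf E[\|X\|^2;U=0],$$
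$$t_\gamma=\frac{\|M_\gamma\|^2}{pq},\qquad v_\gamma=s_\gamma-\frac{\|M_\gamma\|^2}{q}.$$
Thus $t_\gamma=\mathbf E\|\mathbf E[X\mid U]\|^2$, and $v_\gamma$ is the mean squared error when there is no jamming.

For $y\in[0,\infty)$, let $B(p,y)$ be the ball of probability $q$ centered at $y\mathbf e$. Let $\phi$ be the standard normal density and $\xi=\xi(p)$ its upper $p$-quantile. Put $B(p,\infty)=\{x:\mathbf e^{\mathsf T}x\ge-\sigma\xi\}$ and
$$M(p,y)=\mathbf E[\mathbf e^{\mathsf T}X;X\in B(p,y)],\qquad \bar t(p)=\frac{\sigma^2\phi(\xi)^2}{pq}.$$
Finally, let $\mathcal D=\{(p,t):0<p<1,\ 0\le t\le\bar t(p)\}$.

**Theorem 1 (Convexity at a fixed rate).** *For every $\Sigma\succ0$ and $p\in(0,1)$, the following hold.*

1. *The map $y\mapsto M(p,y)^2/(pq)$ is an increasing bijection from $[0,\infty]$ onto $[0,\bar t(p)]$. Let $\gamma_{p,t}$ be the policy that is silent exactly on the set $B(p,y)$ corresponding to $t$, and let $v(p,t)=v_{\gamma_{p,t}}$. Then $v$ is continuous on $\mathcal D$.*
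2. *Every policy of rate $p$ satisfies $t_\gamma\le\bar t(p)$ and $v_\gamma\ge v(p,t_\gamma)$.*
3. *The ratio $k=M(p,y)/y$, extended continuously to $y=0$, is smaller than $q$ and decreases strictly to zero as $y$ increases. Moreover,*
$$\omega(p,t):=\partial_tv(p,t)=\frac{p(q-k)}{k}.\tag{2}$$
*In particular, $v(p,\cdot)$ is strictly increasing and strictly convex.*

*Proof:* See Appendix A. ∎

**Remark 1.** Symmetry and log-concavity of the source are not enough. For the density $e^{-|x|}/2$, the silence interval with tail masses $p(1\pm w)/2$ has center $y=\operatorname{artanh}w$ for small $w$, and
$$\frac{\partial M}{\partial y}=-\frac p2(1-w^2)\ln\big(p^2(1-w^2)\big).$$
If $p^2>1/e$, this expression increases for small $w>0$. Then $k$ increases, and $v(p,\cdot)$ is strictly concave near zero.

### B. Reactive jamming at a prescribed rate

**Lemma 1.** *Let $0<p<1$, $\rho=\alpha q+\beta p$ and $\theta=(\beta-\alpha)p/\rho$, with $\theta=1$ if $\rho=0$. The symbols*
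$$\hat x_0=M_\gamma/q,\qquad \hat x_1=-\theta M_\gamma/p\tag{3}$$
*are optimal, and their mean squared error is*
$$(1-\beta)v_\gamma+\beta T-\beta\theta\,t_\gamma.\tag{4}$$

*Proof:* The symbols are the conditional means whenever the corresponding outputs have positive probability. The case $\rho=0$ is immediate. Otherwise the error equals
$$s_\gamma+\beta(T-s_\gamma)-\|M_\gamma\|^2\Big[\frac{1-\alpha}{q}+\frac{(\beta-\alpha)^2}{\rho}\Big].$$
Since $\rho+(\beta-\alpha)q=\beta$, the bracket equals $(1-\beta)/q+\beta\theta/(pq)$. ∎

We now use $\theta$ as a decision variable of the jammer. Given $(\beta,\theta)\in[0,1]^2$, let
$$\alpha=\frac{\beta(1-\theta)p}{p+\theta q},\qquad\text{so that}\qquad \rho=\frac{\beta p}{p+\theta q}.\tag{5}$$
Define
$$\psi_\theta(p,t)=\theta t+\frac{dp}{p+\theta q},\qquad 
\mathcal L_{\beta,\theta}(p,t)=cp+(1-\beta)v(p,t)+\beta\big(T-\psi_\theta(p,t)\big).$$
Against the policy (5), Lemma 1 and Theorem 1 give
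$$\min_\eta\mathcal J(\gamma,\eta,\varphi)\ge\mathcal L_{\beta,\theta}(p,t_\gamma),\quad\text{with equality if }\gamma=\gamma_{p,t}.\tag{6}$$

The function $\psi_\theta$ is strictly convex in $\theta$. Its minimizer $\theta(p,t)$ on $[0,1]$ is the projection of $(\sqrt{dpq/t}-p)/q$ onto that interval, with $\theta(p,0)=1$. Writing $z=\sqrt{tp/q}$, the minimum is
$$\psi(p,t)=\begin{cases}t+dp,& t\le dpq,\\ 2\sqrt d\,z-z^2,& dpq\le t\le dq/p,\\ d,& t\ge dq/p.\end{cases}\tag{7}$$
Set
$$\mathcal F(p,t)=\max_{(\beta,\theta)\in[0,1]^2}\mathcal L_{\beta,\theta}(p,t)=cp+\max\{v(p,t),\,T-\psi(p,t)\}.\tag{8}$$

**Theorem 2 (Saddle point at a prescribed rate).** *Let $\Sigma\succ0$, $p\in(0,1)$ and $t_{\max}=\min\{\bar t(p),dq/p\}$. Let $t^\star$ be the smallest $t\in[0,t_{\max}]$ with*
$$v(p,t)+\psi(p,t)\ge T,$$
*and let $t^\star=t_{\max}$ if there is none. Put $\theta^\star=\theta(p,t^\star)$ and*
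$$\beta^\star=\begin{cases}0,&t^\star=0,\\[2pt] \dfrac{\omega(p,t^\star)}{\omega(p,t^\star)+\theta^\star},&0<t^\star<t_{\max},\\[6pt] 1,&t^\star=t_{\max}.\end{cases}\tag{9}$$
*The policy $\gamma_{p,t^\star}$, the symbols (3) with $\theta=\theta^\star$, and the jamming policy $(\alpha^\star,\beta^\star)$ given by (5) form a saddle point of the game at rate $p$. Its value is*
$$V(p)=\mathcal F(p,t^\star)=\min_{0\le t\le\bar t(p)}\mathcal F(p,t).$$

*Proof:* We omit the stars. By Theorem 1, $\mathcal L_{\beta,\theta}(p,\cdot)$ is convex. It is minimized at $t$ in each case:

- If $t=0$, it is increasing.
- If $0<t<t_{\max}$, its derivative $(1-\beta)\omega-\beta\theta$ vanishes at $t$.
- If $t=\bar t(p)$, it is nonincreasing.
- If $t=dq/p$, it is constant.

In the three cases of (9), $v+\psi$ is respectively at least, equal to, and at most $T$. Hence $\mathcal L_{\beta,\theta}(p,t)=\mathcal F(p,t)$. It follows that $t$ minimizes $\mathcal F(p,\cdot)$ and, by (6), that the jammer guarantees $\mathcal F(p,t)$.

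Against any $(\alpha',\beta')$, the stated coordinator policy costs
$$cp+v+\alpha'q\big(\|\hat x_0-\hat x_1\|^2-d\big)+\beta'\big(T-v-[\,t-(1-\theta)^2qt+dp\,]\big).\tag{10}$$
Since $t\le dq/p$,
$$\|\hat x_0-\hat x_1\|^2=\frac{t(p+\theta q)^2}{pq}=\min\Big\{\frac t{pq},\,d\Big\}.\tag{11}$$
So the coefficient of $\alpha'$ is nonpositive. The square bracket in (10) differs from $\psi_\theta$ by
$$(1-\theta)\Big(\frac{dpq}{p+\theta q}-t(p+\theta q)\Big)=0,$$
so it equals $\psi$. The maximum of (10) is therefore $\mathcal F(p,t)$. ∎

**Remark 2.** The squared distance between $\mathbf E[X\mid U=0]$ and $\mathbf E[X\mid U=1]$ is $t/(pq)$. The jammer of Theorem 2 blocks the idle channel exactly when this quantity exceeds $d$. By (11), it does so just often enough to bring the receiver's two symbols to distance $\sqrt d$.

### C. The minimax problem

**Theorem 3 (Globally optimal design).** *For every $\Sigma\succ0$, the function $V$ attains its minimum over $(0,1)$. At any minimizer $p^\star$, the coordinator policy of Theorem 2 solves (1) and is part of a saddle point of the rate-aware game. Moreover, $V(p)-cp$ is nonincreasing.*

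*Proof:* At the extreme rates the values are $V(0)=T$ and $V(1)=c+(T-d)^+$. The function $V$ is continuous on $(0,1)$ because $\mathcal F$ and $\bar t$ are continuous. Its lower limit at each endpoint is at least the endpoint value. Indeed, $v\to T$ uniformly in $t$ as $p\to0$, while $v\ge0$ and $\psi\le d$ always hold. We show that neither endpoint is optimal.

As $p\to0$, take $t=\bar t(p)$. Then $z=\sigma\phi(\xi)/q\sim\sigma p\xi$, so $z\to0$ and $z/p\to\infty$. The middle case of (7) applies. Also, $T-v\ge p\sigma^2\xi^2$. Hence, for all small $p$,
$$v+\psi<T,\qquad t^\star=\bar t(p),\qquad V(p)=cp+T-2\sqrt d\,z+z^2,\tag{12}$$
and the range of such $p$ does not depend on $c$. In particular, $V(p)<V(0)$ for sufficiently small $p$.

As $p\to1$, let the sensor be silent on a ball of probability $q$ around a fixed point of norm greater than $\sqrt d$. Then $\psi(p,t_\gamma)=d$ and $v_\gamma=o(q)$. Therefore $V(p)\le V(1)-cq+o(q)$.

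Thus $V$ has an interior minimizer $p^\star$. A rate-aware jammer that plays the saddle point policy for the rate in use guarantees $V(p)\ge V(p^\star)$. The stated coordinator policy never pays more than $V(p^\star)$. This proves both optimality claims.

For the last claim, substitute $w=p/(p+\theta q)$ to obtain
$$\psi=\min_{p\le w\le1}\big[z^2(1/w-1)+dw\big].$$
Increase the rate of a policy by turning each silence into a transmission with a fixed probability. This preserves $z=\|M_\gamma\|/q$, decreases $v_\gamma$ and does not decrease $\psi$. Now apply Theorem 1 and (8). ∎

By the last claim, evaluating $V$ on a grid of mesh $\varepsilon/c$ in $[0,1]$ gives an $\varepsilon$-optimal design, whatever the dimension.

The jammer's knowledge of the rate cannot be dropped from Theorem 3.

**Proposition 1.** *Fix $\Sigma\succ0$ and $d>0$. For all sufficiently large $c$, the unrestricted game has no saddle point.*

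*Proof:* Since $cp^\star\le V(p^\star)<T$, we have $p=p^\star\to0$ as $c\to\infty$. So (12) applies.

Suppose that $(\alpha,\beta)$ is part of a saddle point. It then guarantees $V(p)$ against every design. The coefficient of $\beta'$ in (10) is positive, which forces $\beta=1$. Equality in (6) then forces $\theta=\theta(p,\bar t(p))$. Hence $\alpha=(z/\sqrt d-p)/q$, and $\alpha/p\to\infty$.

The condition $V'(p)=0$ reads $c=2(\sqrt d-z)z'$, where $z'=(\sigma\xi+z)/q$. Therefore
$$T-V(p)\le2\sqrt d\,(z-pz')+2pzz'\le\frac{2\sigma\sqrt d\,(\phi(\xi)-p\xi)}{q}+2pzz'=o(p).$$
Here we used $\phi(\xi)/p-\xi\to0$ and $zz'\sim\sigma^2p\xi^2\to0$.

Never transmitting and always estimating zero costs $T-d\alpha$. For large $c$ this is smaller than $V(p)$, a contradiction. ∎

### D. The isotropic case

**Theorem 4 (Joint convexity).** *Let $\Sigma=\sigma^2I_m$ with $m\ge1$. Then $\bar t$ is strictly concave, and $v$ is strictly convex on the convex set $\mathcal D$.*

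*Proof:* See Appendix B. ∎

**Definition 2.** A triple $(\gamma,\hat x,\varphi)$ is a *first-order Nash equilibrium* (FNE) if $\gamma$ and $\hat x$ each minimize $\mathcal J$, and $\varphi$ maximizes it, with the other two entries fixed.

Since $\mathcal J$ is convex in $\hat x$ and affine in $\varphi$, these are the conditions of [1] with zero tolerance.

**Theorem 5 (Solution for isotropic sources).** *Let $\Sigma=\sigma^2I_m$.*

1. *The value of (1) is that of the convex program $\min_{\mathcal D}\mathcal F$, and the optimal rate $p^\star$ is unique.*
2. *If an FNE has $\hat x_0\neq0$, $\alpha<1$ and $0<p<1$, then its coordinator policy solves (1).*
3. *If the jammer of Theorem 2 at rate $p^\star$ has $\alpha^\star=0$, then the unrestricted game has a saddle point.*
4. *For $d>T$, let $R_d$ solve $\mathbf E[\|X\|^2\mid\|X\|^2>R_d]=d$, and put $\omega_d=\omega(\mathbf P(\|X\|^2>R_d),0)$. The silence set of Theorem 2 at rate $p^\star$ is centered at the mean if and only if*
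$$d>T\qquad\text{and}\qquad c\le\frac{R_d+\omega_d\,d}{1+\omega_d}.$$

*Proof:* We use the following elementary fact twice. If a convex function falls below its value at a point by at most $O(\delta^2)$ at distance $\delta$, then that point is a global minimizer.

**Part 1.** Each $\psi_\theta$ with $\theta\in[0,1]$ is concave in $(p,t)$. By Theorem 4, $\mathcal L_{\beta,\theta}$ and $\mathcal F$ are convex. Theorems 2 and 3 identify the value.

Suppose that two minimizers have rates $p_1<p_2$. Their midpoint $(p,t)$ is a minimizer with $t<\bar t(p)$ and $cp+v<\min\mathcal F$. If $\psi(p,t)<d$, a small increase of $t$ lowers $\mathcal F$. If $\psi(p,t)=d$, the cost at rate $p_2$ is at least $cp_2+T-d>\mathcal F(p,t)$. Both cases are contradictions.

**Part 2.** Define $\theta$ as in Lemma 1. We have $\hat x_0=M_\gamma/q$, and $\hat x_1$ is given by (3) if $\rho>0$. By isotropy we may take $\mathbf e=\hat x_0/\|\hat x_0\|$. Pointwise minimization over $\gamma$ shows that, up to a null set, the silence set is
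$$\big\{x:(1-\beta)\|x\|^2-2(1-\beta+\beta\theta/p)\,\hat x_0^{\mathsf T}x\le\text{constant}\big\}.$$
If $\beta=1$, then $\theta>0$ and this set is $B(p,\infty)$. If $\beta<1$, it is a ball centered at $y\mathbf e$, where
$$y=\Big(1+\frac{\beta\theta}{p(1-\beta)}\Big)\|\hat x_0\|.$$
By Theorem 1 and reflection symmetry, its centroid is $(k/q)y\mathbf e$ with $0<k<q$. This forces $y>0$ and $\beta\theta>0$. In both cases $\gamma=\gamma_{p,t}$ with $t>0$, and $\varphi$ has the form (5) with $\beta>0$ and $\theta\in(0,1]$.

Let $(p',t')\in\mathcal D$ be at distance $\delta$ from $(p,t)$, and let $\gamma'=\gamma_{p',t'}$. Define $\hat x'$ and $\varphi'$ by (3) and (5), with the same $\beta$ and $\theta$. Because $t>0$, the quantities $M_{\gamma'}$, $\hat x'$ and $\alpha'$ move by $O(\delta)$. Since $\hat x'$ minimizes a quadratic,
$$\mathcal L_{\beta,\theta}(p',t')=\mathcal J(\gamma',\hat x',\varphi')=\mathcal J(\gamma',\hat x,\varphi')+O(\delta^2).$$
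Next,
$$\mathcal J(\gamma',\hat x,\varphi')-\mathcal J(\gamma',\hat x,\varphi)=(\alpha'-\alpha)\,\mathbf E\big[(\|X-\hat x_1\|^2-\|X-\hat x_0\|^2-d)(1-\gamma'(X))\big].$$
If $\theta=1$, then $\alpha'=\alpha=0$. Otherwise $0<\alpha<1$, so the jammer's optimality makes the expectation vanish at $\gamma'=\gamma$. The expectation is affine in $(p',M_{\gamma'})$, so the difference is $O(\delta^2)$.

Finally, $\mathcal J(\gamma',\hat x,\varphi)\ge\mathcal J(\gamma,\hat x,\varphi)=\mathcal L_{\beta,\theta}(p,t)$. By the elementary fact, $(p,t)$ minimizes $\mathcal L_{\beta,\theta}$. Hence
$$\max_{\tilde\varphi}\mathcal J(\gamma,\hat x,\tilde\varphi)=\mathcal J(\gamma,\hat x,\varphi)=\min_{\mathcal D}\mathcal L_{\beta,\theta}\le\min_{\mathcal D}\mathcal F.$$

**Part 3.** The hypothesis means that $t^\star\le dp^\star q^\star$. Near $(p^\star,t^\star)$, (7) gives
$$\psi_1-\psi=\big((\sqrt t-\sqrt{dpq})^+\big)^2/q=O(\delta^2).$$
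So this point also minimizes the convex function $cp+\max\{v,T-\psi_1\}$. By Lagrange duality for a maximum of two convex functions, some $\beta\in[0,1]$ satisfies $\mathcal L_{\beta,1}\ge V(p^\star)$ on $\mathcal D$.

For $\theta=1$, the policy (5) is $(0,\beta)$ at every rate. By (6), it guarantees $V(p^\star)$ whenever $0<p<1$. The extreme rates follow by continuity in $\gamma$. Together with the minimax design, this policy forms a saddle point.

**Part 4.** By Parts 1 and 3, we have $p^\star=p$ and $t^\star=0$ exactly when, for some $\beta$, the point $(p,0)$ minimizes $\mathcal L_{\beta,1}$ and $\mathcal L_{\beta,1}(p,0)=\mathcal F(p,0)$. Let $R$ be the squared radius of $B(p,0)$. Since $\partial_pv(p,0)=-R$, these conditions read
$$c=(1-\beta)R+\beta d,\qquad \beta\le(1-\beta)\,\omega(p,0),\qquad \mathbf E[\|X\|^2\mid\|X\|^2>R]\le d,$$
with equality in the last condition if $\beta>0$.

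The conditional mean increases strictly from $T$ to infinity as $R$ increases, so the last condition requires $d>T$. Solutions with $\beta=0$ give $0<c\le R_d$. Solutions with $\beta>0$ have $R=R_d$ and $\beta\le\omega_d/(1+\omega_d)$, and they give the rest of the stated range. ∎

### E. Numerical example

For $m=\sigma^2=c=d=1$, the first row of [2, Table I] reports
$$(\alpha,\beta,\hat x_0,\hat x_1)=(0.0760,\ 0.3172,\ 0.5169,\ -0.4831).$$
The induced silence interval is approximately $[-0.39,2.13]$. It gives $p\approx0.365$, $v\approx0.233$, $\psi\approx0.767$, $\omega\approx0.249$ and $\theta\approx0.536$. These values agree with $v+\psi=T$ and with (5), (9) and (11). No proof relies on this example.

## IV. Finite Networks

From the viewpoint of one sensor, the other sensors and the jammer together act as a reactive jammer. Let $\alpha_i$ and $\beta_i$ be the probabilities of $Y=\mathfrak C$ when $U_i$ is set to $0$ and to $1$, respectively. They depend only on the rates and on $\varphi$, and they are affine in $\varphi$. Define $\theta_i$ as in Lemma 1, and let $T_i,v_i,\omega_i,\bar t_i$ refer to source $i$.

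**Theorem 6 (Saddle points for finite networks).** *In the model of Section II, the following hold.*

1. *For every $p\in[0,1]^n$, the game at rate $p$ has a saddle point in which each sensor with $0<p_i<1$ uses a policy $\gamma_{p_i,t_i}$.*
2. *At this saddle point, suppose that $0<p_i<1$ and $\beta_i<1$. If $\beta_i\theta_i\le(1-\beta_i)\omega_i(p_i,0)$, then $t_i=0$. Otherwise $t_i$ is the unique solution of $(1-\beta_i)\omega_i(p_i,t_i)=\beta_i\theta_i$.*
3. *If the sources and rates are identical and $\mathcal A$ is invariant under permutations of the sensors, the transmission policies can be chosen identical.*
4. *The value $V(p)$ of the game at rate $p$ attains its minimum on $[0,1]^n$. This minimum is the value of (1), and the rate-aware game has a saddle point with this value.*

*Proof:* Fix $p$. Given $U_i$, the measurement $X_i$ is independent of the other sensors' data and of $J$. Therefore the conditional means are those of Lemma 1, and the minimum error of sensor $i$ is (4) evaluated at $(\alpha_i,\beta_i)$. Define
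$$\mathcal K(t,\varphi)=\frac1n\sum_{i=1}^n\Big[(1-\beta_i)v_i(p_i,t_i)+\beta_iT_i-\beta_i\theta_it_i+cp_i\Big]-d\,\mathbf E\varphi(U),$$
where $t_i\in[0,\bar t_i(p_i)]$. If $p_i=0$ or $p_i=1$, there is no variable $t_i$, and the error of sensor $i$ is $T_i$ or $\beta_iT_i$, respectively.

By Theorem 1, $\mathcal K$ is continuous and convex in $t$. With $\rho=\mathbf P(Y=\mathfrak C)$, we have
$$\beta_i\theta_i=\frac{p_i}{q_i}\Big(\frac{\beta_i^2}{\rho}-\beta_i\Big).$$
This is convex in $\varphi$, and it is continuous at $\rho=0$ because $\rho\ge p_i\beta_i$. So $\mathcal K$ is concave in $\varphi$, and it has a saddle point $(t^\star,\varphi^\star)$ by [10]. Call its value $V(p)$.

By Theorem 1, $\varphi^\star$ guarantees $V(p)$ against every design of rate $p$. Let $\gamma^\star$ be the profile associated with $t^\star$. We still need one estimator that works against all $\varphi$. Restrict the silence and collision symbols to closed balls containing the conditional means $\mathbf E[X_i\mid U_i]$. These balls contain optimal symbols for every $\varphi$. The cost is convex in the symbols and affine in $\varphi$, so [10] gives $\eta^\star$ with
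$$\max_\varphi\mathcal J(\gamma^\star,\eta^\star,\varphi)=\max_\varphi\mathcal K(t^\star,\varphi)=V(p).$$
This proves Part 1.

Part 2 is the optimality condition for $t_i$, since $\omega_i$ increases strictly to infinity. For Part 3, the function $t\mapsto\max_\varphi\mathcal K(t,\varphi)$ is convex and permutation invariant. Averaging a minimizer over permutations gives a minimizer with equal coordinates.

For Part 4, the moments $(p_i,M_{\gamma_i},s_{\gamma_i})_{i\le n}$ range over a compact set, by weak-* compactness of the policies. For fixed $\varphi$, the formula in the proof of Lemma 1 shows that $\min_\eta\mathcal J$ is continuous in these moments. Indeed, each quotient in that formula has the form
$$\|\mathbf E[X_i;A]\|^2/\mathbf P(A)\le\mathbf E[\|X_i\|^2;A],$$
and so tends to zero with its denominator.

Thus $\sup_\varphi\min_\eta\mathcal J$ is lower semicontinuous in the moments and attains its minimum. Its minimum over policies of rate $p$ is $V(p)$, so $V$ has a minimizer $p^\star$. The saddle point design at $p^\star$ pays at most $V(p^\star)$. A rate-aware jammer guarantees at least $V(p^\star)$ by playing the saddle point policy for the rates in use. ∎

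Taking $\mathcal A=\{0\}$ gives globally optimal policies at prescribed rates for the collision channel with no jammer, for any number of independent Gaussian vector sources.

## V. Concluding Remarks and Future Work

For Gaussian sources at fixed rates, the nonconvexity caused by signaling disappears when a policy is described by the variance that its decision explains. For one isotropic source, convexity extends to the rate as well.

We have not proved joint convexity for general covariance, where Theorem 3 relies on a scalar search. For networks, the outer minimization over rates is finite-dimensional, but we do not claim that it is convex. Theorem 5 concerns exact first-order equilibria and does not establish convergence of the algorithm in [1]. Finally, Proposition 1 and Theorem 5 leave open the exact set of costs for which the unrestricted game has a saddle point.

## Appendix A: Proof of Theorem 1

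After scaling and rotating, assume that $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_1=1\ge\lambda_j$, and that $\mathbf e$ is the first coordinate vector. Here $X_1$ denotes the first coordinate of $X$. Gaussian integration gives, for $w\in\mathbb R^m$ and $\ell\ge0$,
$$\mathbf Ee^{-\ell\|X-w\|^2}=\mathbf Ee^{-\ell\|X\|^2}\prod_j\exp\Big(-\frac{\ell w_j^2}{1+2\lambda_j\ell}\Big).\tag{13}$$

**Step 1: Differential identities.** Put $u=y^2$ and $Q=\|X-y\mathbf e\|^2$. Let $f_j(u,R)$ and $F_j(u,R)$ be the density and distribution function of $Q$ plus an independent $\chi^2_{2j}$ variable. The densities are smooth and positive for $R>0$. Comparing Laplace transforms by means of (13) gives
$$2\partial_Rf_{j+1}=f_j-f_{j+1}=-2\partial_uf_j.\tag{14}$$
In particular, $F_0-F_1=2f_1$ and $\partial_uF_0=-f_1$.

Let $B=\{Q\le R\}$ have probability $q$. Differentiating the Gaussian density under a translation gives $M=-\partial_yF_0=2yf_1$. Hence
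$$k=2f_1=F_0-F_1\in(0,q).$$
Define
$$r_0=f_1/f_0,\qquad r_1=f_2/f_1,\qquad \zeta=u(r_0-r_1).$$
Dots denote derivatives along a smooth variation of $(q,y)$. From $\dot q=f_0\dot R-f_1\dot u$ and (14), we obtain
$$\dot R=\frac{\dot q}{f_0}+r_0\dot u,\qquad \dot k=(1-r_0)\dot q-\frac k2(r_0-r_1)\dot u,\tag{15}$$
$$\dot M=y(1-r_0)\dot q+k(1-\zeta)\dot y.\tag{16}$$

We can also write $B=\{\|x\|^2-2yx_1\le\tau\}$, where $\tau=R-u$. For a polynomial $\chi$, the coarea formula shows that the derivative of $\mathbf E[\chi(X);B]$ is
$$f_0\,\mathbf E[\chi(X)(\dot\tau+2X_1\dot y)\mid Q=R].$$
Taking $\chi=1$ and $\chi=x_1$ shows that, at fixed $q$,
$$\partial_yM=2f_0\operatorname{Var}(X_1\mid Q=R)>0.$$
By (16), this means $\zeta<1$. Taking $\chi=\|x\|^2$, which equals $\tau+2yx_1$ on the boundary, shows that $s=\mathbf E[\|X\|^2;B]$ satisfies
$$\dot s=\tau\dot q+2y\dot M.\tag{17}$$

The set $B(p,y)$ is the sublevel set of probability $q$ of the function $(\|x\|^2-2yx_1)/(1+y)$, which tends to $-2x_1$ as $y\to\infty$. The corresponding quantiles are unique and the level sets are null. By dominated convergence, $M$ and $s$ are continuous on $(0,1)\times[0,\infty]$. Together with the strict monotonicity of $M$ in $y$, this proves Part 1.

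**Step 2: Convexity.** Let $H(R)=\mathbf E[e^{Q/2};Q\le R]$. Up to a constant, $H(R)$ is the integral over $x$ of
$$\mathbf 1(\|x-y\mathbf e\|^2\le R)\,\exp\Big(\tfrac12\|x-y\mathbf e\|^2-\tfrac12x^{\mathsf T}\Sigma^{-1}x\Big).$$
Since $\Sigma^{-1}\succeq I$, this function is log-concave in $(x,R)$. Marginals of log-concave functions are log-concave [11], so $H$ is log-concave.

We have
$$f_0=e^{-R/2}H',\qquad f_1=\tfrac12e^{-R/2}H,\qquad f_2=\tfrac14e^{-R/2}\int_0^RH.$$
Thus $r_0=H/(2H')$ is nondecreasing in $R$. It tends to zero as $R\downarrow0$, because $\log H\to-\infty$ there. Consequently
$$r_1(R)=\frac1{H(R)}\int_0^Rr_0H'<r_0(R).\tag{18}$$
By (15), $k$ decreases strictly in $y$ at fixed $q$. It tends to zero because $M$ is bounded.

By (17), $\partial_ts=pq\,y/M=pq/k$. Since $v=s-pt$, we obtain (2). This proves Part 3.

**Step 3: The principal axis is optimal.** Let $Z_1,\dots,Z_m$ be independent compound Poisson processes, independent of $X$, with jump rate $1/2$ and exponential jumps of mean $2$. Then $\mathbf Ee^{-\ell Z_j(u)}=\exp(-u\ell/(1+2\ell))$. By (13),
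$$\|X-w\|^2\overset{\rm law}{=}\|X\|^2+\sum_j\lambda_jZ_j(w_j^2/\lambda_j),$$
$$\big\|X-\|w\|\mathbf e\big\|^2\overset{\rm law}{=}\|X\|^2+\sum_jZ_j(w_j^2).$$
Since $\lambda_j\le1$ and the increments are exchangeable,
$$\mathbf E[Z_j(w_j^2)\mid Z_j(w_j^2/\lambda_j)]=\lambda_jZ_j(w_j^2/\lambda_j).$$
Jensen's inequality now gives
$$\mathbf E\big(R-\|X-w\|^2\big)^+\le\mathbf E\big(R-\big\|X-\|w\|\mathbf e\big\|^2\big)^+.\tag{19}$$

Let $\gamma$ have rate $p$. Take $w$ of norm $y$ in the direction of $M_\gamma$ (any direction if $M_\gamma=0$), and let $R$ be the squared radius of $B(p,y)$. The left side of (19) is at least $\mathbf E[(R-\|X-w\|^2)(1-\gamma(X))]$. Expanding both sides yields
$$s_\gamma\ge s(p,y)+2y\big(\|M_\gamma\|-M(p,y)\big)\qquad\text{for all }y\in[0,\infty).$$
Letting $y\to\infty$ shows that $\|M_\gamma\|\le M(p,\infty)$. Now choose $y$ with $M(p,y)=\|M_\gamma\|$, passing to the limit if $y=\infty$. This gives $s_\gamma\ge s(p,y)$, which proves Part 2. ∎

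## Appendix B: Proof of Theorem 4

Assume $\Sigma=I_m$, and keep the notation of Appendix A.

**Step 1: The domain.** Let $A_+=\phi(\xi)/p$, $A_-=\phi(\xi)/q$ and $\Delta=A_+-A_--\xi$. Then $\bar t=A_+A_-$. Differentiating twice in $p$, with $\xi'=-1/\phi(\xi)$, gives
$$\phi(\xi)^2\,\bar t''/\bar t=2(\Delta^2+A_+A_--1).$$
The standard normal law conditioned on either side of $\xi$ has mean $A_+$ or $-A_-$, so $-A_-<\xi<A_+$. The two conditional variances are positive, which gives
$$A_+(A_+-\xi)<1,\qquad A_-(A_-+\xi)<1.$$
If $\Delta\ge0$, then $\Delta\le A_+$, so $\Delta^2+A_+A_-\le A_+(A_+-\xi)<1$. If $\Delta<0$, then $-\Delta\le A_-$, so $\Delta^2+A_+A_-\le A_-(A_-+\xi)<1$.

Thus $\bar t$ is strictly concave. By its symmetry about $p=1/2$,
$$t\le\bar t(1/2)=2/\pi<2/3\quad\text{on }\mathcal D.\tag{20}$$

**Step 2: The Hessian.** Fix an interior point of $\mathcal D$, so that $0<y<\infty$ and $0<\zeta<1$. Define
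$$r_-=1-\frac kq,\qquad r_+=1+\frac kp,\qquad \Lambda=\frac{r_-r_+}{r_0},\qquad \epsilon=1-\frac{r_1}{r_0}.$$
Freeze $\omega$ at its value at this point. The Hessian of $v$ in $(q,t)$ equals that of
$$v-\omega t=s-(1+\omega)\frac{M^2}{q}-\omega\frac{M^2}{p}.$$
The $t$-derivative of this function vanishes at the point, so we may compute its Hessian form in the coordinates $(q,M)$.

Put $N=\dot M-y(1-r_0)\dot q=k(1-\zeta)\dot y$. By (15)–(17), the Hessian form of $s$ is
$$\dot\tau\dot q+2\dot y\dot M=\frac{\dot q^2}{f_0}+\frac{2N^2}{k(1-\zeta)}.$$
The forms of $M^2/q$ and $M^2/p$ are $\frac2q(\dot M-M\dot q/q)^2$ and $\frac2p(\dot M+M\dot q/p)^2$. By (2), $k(1+\omega)/q=pr_+$ and $k\omega/p=qr_-$. So the full form, multiplied by $k/2$, is
$$r_0\dot q^2+\frac{N^2}{1-\zeta}-pr_+\big[N+y(r_--r_0)\dot q\big]^2-qr_-\big[N+y(r_+-r_0)\dot q\big]^2.$$

The weights $pr_+$ and $qr_-$ sum to one. Split the weighted squares into a squared mean and a variance, and use $t=uk^2/(pq)$. The form becomes
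$$r_0(1-\Lambda t)\dot q^2+\frac{N^2}{1-\zeta}-\big[N+yr_0(\Lambda-1)\dot q\big]^2.$$
The coefficient of $N^2$ is positive, and $\min_N\{N^2/(1-\zeta)-(N+C)^2\}=-C^2/\zeta$. Since $\zeta=ur_0\epsilon$, the Hessian is positive definite if and only if
$$(\Lambda-1)^2+\epsilon\Lambda t<\epsilon.\tag{21}$$
Steps 3–5 prove (21). In them, $u>0$ is fixed and primes denote derivatives in $R$.

**Step 3: Density ratios.** The $f_j$ are now noncentral chi-square densities. For $j\in\{0,1\}$, put $\nu=m/2+j-1$. The partial fraction expansion of Bessel ratios, valid for $\nu>-1$ [12, §15.41], gives
$$r_j=\sqrt{\frac Ru}\,\frac{I_{\nu+1}(\sqrt{uR})}{I_\nu(\sqrt{uR})}=\sum_{l\ge1}\frac{2R}{uR+\mathsf j_{\nu,l}^2},$$
where the $\mathsf j_{\nu,l}$ are the positive zeros of the Bessel function $J_\nu$. Thus $r_j$ is increasing and concave, with $r_j(0)=0$ and $r_j'(0)=1/(m+2j)$. The Bessel recurrences give
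$$2Rr_j'=R-(m+2j-2)r_j-ur_j^2.\tag{22}$$
By (14), $2r_1'=\epsilon$. So $\epsilon$ is nonincreasing and $\epsilon\le2/(m+2)\le2/3$. We claim that
$$\epsilon\le2r_0'\le\epsilon\,r_0/r_1.\tag{23}$$

The upper bound says that $r_1/r_0=1-\epsilon$ is nondecreasing, which we have just shown. For the lower bound, let $\delta=r_0-r_1$. By (22),
$$2R\delta'=2r_0(1-u\delta)-\delta(m-u\delta).$$
At any zero of $\delta'$, differentiation gives $R\delta''=r_0'(1-\zeta)>0$. Since $\delta'(0)>0$, the function $\delta'$ cannot have a first zero. Hence $r_0'>r_1'$, which proves (23).

**Step 4: Tail ratios.** Since $k=F_0-F_1$,
$$r_-=\mathbf E[r_0(Q)\mid Q\le R],\qquad r_+=\mathbf E[r_0(Q)\mid Q>R].$$
The following quantities are therefore positive:
$$a=r_+-1,\qquad b=1-r_-,\qquad g=\frac{r_+}{r_0}-1,\qquad h=1-\frac{r_-}{r_0}.$$
They satisfy $2r_-'=bh$, $2r_+'=ag$, $1-h=(1-b)/r_0$, and
$$\Lambda=(1+a)(1-h)=(1-b)(1+g),\qquad t=uab,\qquad \epsilon t=\frac{\zeta ab}{r_0}<\frac{ab}{r_0}.\tag{24}$$

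*Lower tail.* We claim that
$$bh<\epsilon\qquad\text{and}\qquad r_-<r_1.\tag{25}$$
Let $Z=r_0(\epsilon-bh)=r_-(1+r_0-r_-)-r_1$. Then $Z(0+)=0$ and
$$2Z'=bh(1+r_0-2r_-)+2r_-r_0'-\epsilon.$$
Note that $1+r_0-2r_->0$. Wherever $Z\le0$ we have $bh\ge\epsilon$, and (23) gives $2Z'\ge\epsilon(r_0-r_-)>0$.

If $Z(R_0)\le0$, then $Z$ would be negative and increasing on $(0,R_0)$. This contradicts $Z(0+)=0$. Hence $bh<\epsilon$, that is, $r_-'<r_1'$. Integrating from zero completes (25).

*Upper tail.* Let $G=r_+-r_0$ and $W=ag=aG/r_0$. We claim that
$$\min\{G,W\}\le2r_0'.\tag{26}$$
Differentiation gives
$$2G'=W-2r_0',\qquad 2r_0W'=W(G-2r_0')+a(W-2r_0').$$
Suppose that both $G$ and $W$ exceed $2r_0'$ at some $R_0$. Since $r_0'$ is nonincreasing, both increase from then on. Hence $2G'\ge W(R_0)-2r_0'(R_0)>0$ on $[R_0,\infty)$, and $G\to\infty$.

However, $G\le r_0'(0)\,\mathbf E[Q-R\mid Q>R]$. This is bounded as $R\to\infty$, because $f_0'/f_0\to-1/2$. The contradiction proves (26).

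**Step 5: Proof of (21).** Let $D=|\Lambda-1|$.

*Case 1: $\Lambda\le1$.* If $D<\epsilon t$, then
$$D^2+\epsilon\Lambda t\le\epsilon t(D+\Lambda)=\epsilon t<\epsilon$$
by (20). Suppose instead that $D\ge\epsilon t$. By (24), $D=h-a(1-h)=b-(1-b)g$. Therefore
$$D^2=bh-ab(1-h)-(1-b)gD\le bh-\epsilon t(1-b)(1+g)=bh-\epsilon\Lambda t.$$
Now (25) gives (21).

*Case 2: $\Lambda>1$ and $W\le2r_0'$.* By (24),
$$D=g-b(1+g),\qquad D<a(1-h),\qquad \epsilon\Lambda t\le ab(1-h)(1+g).$$
Combining these with (23) and (25), we obtain
$$D^2+\epsilon\Lambda t<ag(1-h)=W\frac{r_-}{r_0}\le2r_0'\frac{r_1}{r_0}\le\epsilon.$$

*Case 3: $\Lambda>1$ and $W>2r_0'$.* By (26), $G\le2r_0'<aG/r_0$. Hence $a>r_0$, so $G=a+1-r_0>1$ and $2r_0'>1$. Equation (22) then gives $ur_0<2-m\le1$. By (23) and (25),
$$D=G\frac{r_-}{r_0}-b\le\epsilon-b,\qquad (G-1)\frac{r_-}{r_0}\le(2r_0'-1)\frac{r_1}{r_0}\le2\epsilon-1\le\frac13.$$
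In particular, $b<\epsilon\le2/3$. Since $a/r_0=1+(G-1)/r_0$, it follows that
$$\frac{D^2}{\epsilon}\le\frac32\Big(\frac23-b\Big)^2,\qquad \Lambda\le\frac53-b,\qquad t<\frac{ab}{r_0}\le b\Big(1+\frac1{3(1-b)}\Big).$$
If $b\le2/5$, then $t\le14b/9$, and
$$\frac{D^2}{\epsilon}+\Lambda t\le\frac23+\frac{16}{27}b<1.$$
If $b>2/5$, then (20) gives
$$\frac{D^2}{\epsilon}+\Lambda t\le\frac8{75}+\frac{19}{15}\cdot\frac23<1.$$

This proves (21), so the Hessian of $v$ is positive definite in the interior of $\mathcal D$. On the edge $t=0$, we have $\partial_q^2v=1/f_0>0$. By Step 1, every open segment joining two points of $\mathcal D$ lies either in the interior or on that edge. Since $v$ is continuous, it is strictly convex on $\mathcal D$. ∎
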